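# Limits of energy and Lipschitz estimates for splines on embedded graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuselier, Ward and Zhao showed that when an edge of a graph with inverse-distance weights is subdivided along a geodesic, the standard Laplacian spline has no more energy than the data. We determine how far this extends to energies $f^\top\varphi(L)f$, where $L$ is the standard Laplacian and $\varphi$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. If $\varphi(0)=0$, the estimate holds on all graphs if and only if $t/\varphi(t)$ is operator convex; when that condition fails, there is a counterexample on the real line. For $\varphi(t)=t^r$ with $r>0$, the range is exactly $1\le r\le2$. For $r>2$, no constant factor restores the estimate, even with four data sites. For insertion at the center of an equally spaced path, a factor independent of its length suffices exactly when $r<5/2$. On arbitrary paths, the Lipschitz constant grows by a bounded factor exactly when $1\le r\le2$, and the best factor valid throughout this range is $5/3$.

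**MSC:** 05C50, 41A05, 41A15, 47A63, 65D07

## 1 Introduction

A variational graph spline fills in missing values by minimizing a discrete energy. When the graph is embedded in a metric space, the spline can be evaluated at a new point by making that point a vertex. This changes the graph, and with it the energy. It is therefore not automatic that the interpolant is as smooth on the new graph as the data were on the old one. Fuselier, Ward and Zhao [5, Theorem 4.6] proved that it is, for the energy $\|Lf\|_2^2$ with inverse-distance weights, when the point subdivides an edge along a geodesic. They also showed that on a path the Lipschitz constant grows by a factor of at most $4/3$ [5, Theorem 4.15].

The construction in [5] allows any derivative matrix, and many energies of the form $f^\top\varphi(L)f$ are in use, often with a normalized Laplacian. Examples are the powers $t^r$ of Ward, Narcowich and Ward [12], the shifted powers $(\epsilon+t)^r$ of Pesenson [10], and the diffusion and related kernels of [4, 11]. We ask which of these choices retain the two estimates for the standard Laplacian. When $\varphi(0)=0$, the energy estimate turns out to be equivalent to operator convexity of $t/\varphi(t)$. Among nonconstant polynomials, which give local schemes, only $at+bt^2$ survive. Thus the estimate of [5] has no analogue of higher order in this family.

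Our tools come from matrix analysis. Davis [3] characterized operator convexity by an inequality for arbitrary compressions, and this gives sufficiency. The main work is to show that the very special compressions produced by bisecting one edge of a path already force operator convexity. For this we combine a construction of weakly coupled pairs of points with the criterion of Kraus [7] and a divided-difference method of Heinävaara [6]. Related uses of these ideas on graphs include Lyons' comparison of traces through operator monotone functions [8] and the study of vertex reduction in [1].

Section 2 fixes the setting, and Section 3 defines the interpolants and gives two elementary counterexamples. The results are in Section 4. There we first classify the energies that satisfy the estimate. For nondecreasing $\varphi$, we then find the worst-case energy growth up to absolute constants. We next obtain the exact order of growth for powers on equally spaced sites, and we finish with Lipschitz constants. An appendix contains the spectral formulas used in the classification.

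## 2 Preliminaries

### 2.1 Graphs and Subdivisions

Let $\mathcal G$ be a finite, connected, simple graph whose vertex set $X$ lies in a metric space with metric $\rho$. The edge $(u,v)$ has weight $w(u,v)=1/\rho(u,v)$, and the standard Laplacian is
$$Lf(u)=\sum_{v\sim u}w(u,v)\,(f(u)-f(v)).$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\ell_2$ inner product and norm, and $e_v$ for the indicator of a vertex $v$. The Lipschitz constant $C(f)$ is the largest value of $w(u,v)|f(u)-f(v)|$ over the edges. For data sites on the real line, $\mathcal G$ is always the path joining consecutive sites.

A *subdivision* $(\mathcal G,x)$ is given by an edge $(x_-,x_+)$ and a point $x\notin X$ with
$$\rho(x_-,x)+\rho(x,x_+)=\rho(x_-,x_+).$$
Replacing that edge by $(x_-,x)$ and $(x,x_+)$ gives a graph $\mathcal G_x$, whose Laplacian we denote by $L_x$. Let $Jf$ be the extension of $f$ to $x$ by linear interpolation along the edge. Both new edges have the slope of the old one, so
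$$L_xJf=Lf\ \text{ on }X,\qquad L_xJf(x)=0. \tag{1}$$
This is [5, Lemma 4.5].

### 2.2 Matrix Prerequisites

A function $h$ on $(0,\infty)$ is *operator convex* if
$$h(\theta A+(1-\theta)B)\le\theta h(A)+(1-\theta)h(B)$$
for $0\le\theta\le1$ and all positive definite matrices $A,B$ of equal size. It is *operator monotone* if $A\le B$ implies $h(A)\le h(B)$. Divided differences are written $h[t_0,\dots,t_k]$. We use three classical facts.

- **(M1)** If $h$ is operator convex, $A$ is positive definite and $V$ is an isometry, then $h(V^*AV)\le V^*h(A)V$ [3].
- **(M2)** A function $h\in C^2(0,\infty)$ is operator convex if the matrix $(h[t_i,t_j,\beta])_{i,j=1}^k$ is positive semidefinite for all $k$ and all $t_1,\dots,t_k,\beta>0$. See [7] or [6, Theorem 5.1].
- **(M3)** A function $\psi:(0,\infty)\to(0,\infty)$ is operator monotone if and only if
$$\psi(t)=a+bt+\int_{(0,\infty)}\frac{t}{t+\lambda}\,d\nu(\lambda),$$
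where $a,b\ge0$ and $\nu$ is a nonnegative measure with $\int(1+\lambda)^{-1}d\nu<\infty$. In that case $1/\psi$ is operator convex. The power $t^\alpha$ is operator monotone exactly when $0\le\alpha\le1$. See [2, Chapter V].

## 3 Construction of the Interpolants

**Definition 3.1.** A *symbol* is a continuous function $\varphi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. The *energy* of a function $f$ on $\mathcal G$ is
$$\mathcal E_\varphi(f)=\langle f,\varphi(L)f\rangle,$$
and $L_x$ replaces $L$ for functions on $\mathcal G_x$. The *spline* $s_\varphi$ is the extension of $f$ to $\mathcal G_x$ with least energy.

This is the interpolant of [5, Definition 3.1] for the derivative matrix $\varphi(L_x)^{1/2}$. Since $\mathcal E_\varphi(e_x)>0$, it is unique, and
$$s_\varphi=Jf+\tau e_x,\qquad \tau=-\frac{\langle Jf,\varphi(L_x)e_x\rangle}{\langle e_x,\varphi(L_x)e_x\rangle}. \tag{2}$$

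Let $K_\varphi(\mathcal G,x)$ be the least $K$ such that $\mathcal E_\varphi(s_\varphi)\le K\mathcal E_\varphi(f)$ for all $f$. Let $K_\varphi$ be its supremum over all subdivisions. We say that *the energy estimate holds* if $K_\varphi\le1$. For $\varphi(t)=t^r$ with $r>0$, we write $\mathcal E_r$, $s_r$ and $K_r$. Thus $s_1$ is the linear interpolant, $s_2$ is the standard Laplacian spline, and [5, Theorem 4.6] states that $K_2\le1$.

**Example 3.2.** The next integer power already fails. Take the sites $0,1,3,3+R$ and $x=2$. Choose $f$ with $Lf=(1,1,1,-3)$, which is possible because these entries sum to zero. Then $\mathcal E_3(f)=\mathcal E_1(Lf)=16/R$. With vertices listed from left to right, every extension $s=Jf+\tau e_x$ satisfies
$$L_xs=(1,\,1-\tau,\,2\tau,\,1-\tau,\,-3).$$
Hence $\mathcal E_3(s)\ge\tau^2+2(1-3\tau)^2\ge2/19$, and the energy grows by a factor of at least $R/152$.

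**Example 3.3.** Suppose that $\varphi(0)>0$. Take two sites at distance $6/t$, let $x$ be their midpoint, and let $f=(1,1)$. The vector $(1,-2,1)$ is an eigenvector of $L_x$ with eigenvalue $t$. The extension $(1,y,1)$ therefore has energy
$$\tfrac13\varphi(0)(2+y)^2+\tfrac23\varphi(t)(1-y)^2.$$
Minimizing over $y$ and dividing by $\mathcal E_\varphi(f)=2\varphi(0)$ gives
$$K_\varphi\ge\frac{3\varphi(t)}{\varphi(0)+2\varphi(t)}.$$
So the energy estimate fails whenever $\varphi(t)>\varphi(0)>0$ for some $t$. This excludes $(\epsilon+t)^r$ and $e^{\epsilon t}$ for all $\epsilon,r>0$.

## 4 Limits of the Estimates

### 4.1 Energy under Edge Subdivision

We begin by restating the energy estimate as a matrix inequality. Let $H$ be the space of functions on $X$ modulo constants, with inner product $(f,g)=\langle f,Lg\rangle$. On $H$, the Laplacian is self-adjoint and positive definite, and its eigenvalues are the nonzero eigenvalues of the matrix $L$. Define $H_x$ in the same way from $\mathcal G_x$.

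**Lemma 4.1.** *The map $J:H\to H_x$ is an isometry, the orthogonal complement of its range is spanned by $e_x$, and $J^*L_xJ=L$. If $\varphi$ is a symbol with $\varphi(0)=0$ and $h(t)=t/\varphi(t)$, then $K_\varphi(\mathcal G,x)\le1$ if and only if*
$$h(L)\le J^*h(L_x)J\quad\text{on }H. \tag{3}$$

*Proof.* By (1), we have $(Jf,s)=\langle Lf,s|_X\rangle=(f,s|_X)$. Thus $J^*$ is restriction to $X$, so $J^*J=I$ and $e_x$ spans the kernel of $J^*$. Again by (1),
$$(Jf,L_xJg)=\langle L_xJf,L_xJg\rangle=\langle Lf,Lg\rangle=(f,Lg).$$

Put $A=h(L_x)$. Expansion in eigenvectors gives $\mathcal E_\varphi(s)=(s,A^{-1}s)$ and $\mathcal E_\varphi(f)=(f,h(L)^{-1}f)$. The minimum of $(s,A^{-1}s)$ subject to $J^*s=f$ is attained at $s=AJ(J^*AJ)^{-1}f$ and equals $(f,(J^*AJ)^{-1}f)$. The estimate therefore says that $(J^*AJ)^{-1}\le h(L)^{-1}$, which is equivalent to (3). ∎

A Rayleigh-quotient form of the identity $J^*L_xJ=L$, for general vertex reductions, appears in [1]. We can now prove the main result.

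**Theorem 4.2.** *Let $\varphi$ be a symbol with $\varphi(0)=0$. The following are equivalent.*

1. *The energy estimate holds.*
2. *$K_\varphi(\mathcal G,x)\le1$ whenever the sites lie on the real line and $x$ is the midpoint of the first edge.*
3. *The function $h(t)=t/\varphi(t)$ is operator convex on $(0,\infty)$.*

*Proof.* Condition 3 implies condition 1 by (M1) and Lemma 4.1, and condition 1 contains condition 2. It remains to show that a positive continuous function $h$ is operator convex if it satisfies (3) for all the subdivisions in condition 2.

*Step 1: reduction to smooth $h$.* Multiplying the sites by $e^{-u}$ multiplies both Laplacians by $e^u$ and leaves $J$ and $J^*$ unchanged. Hence $h(e^ut)$ satisfies the same hypothesis as $h$. So does the smooth positive function
$$\int h(e^ut)\chi(u)\,du,$$
for any smooth, compactly supported probability density $\chi$. These functions converge pointwise to $h$ as the support of $\chi$ shrinks to $0$. Operator convexity is preserved by pointwise limits, so we may assume that $h$ is smooth.

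*Step 2: the configuration.* Fix $k\ge2$ and distinct positive numbers $t_1,\dots,t_k$. Place sites $x_1<\dots<x_{2k}$ in widely separated pairs, with
$$x_{2i}-x_{2i-1}=2/t_i,\qquad x_{2i+1}-x_{2i}=1/\epsilon,$$
and let $x=(x_1+x_2)/2$. Both Laplacian matrices are affine functions of $\epsilon$, and at $\epsilon=0$ the pairs decouple. The $i$th pair then has eigenvalues $0,t_i$, while the bisected first pair has eigenvalues $0,t_1,3t_1$.

Let $p$ and $q$ be the monic characteristic polynomials of $L$ on $H$ and of $L_x$ on $H_x$. For small $\epsilon>0$, separating the small eigenvalues from the others gives monic factorizations $p=p_0p_1$ and $q=q_0q_1$. As $\epsilon\to0$,
$$p_0,q_0\to t^{k-1},\qquad p_1\to\prod_{i=1}^k(t-t_i),\qquad q_1\to(t-3t_1)\prod_{i=1}^k(t-t_i). \tag{4}$$

By Lemma 4.1, in orthonormal bases $L_x$ is obtained from $L$ by adding one row and one column. We check the hypotheses of Lemma A.1 in the appendix. On a path, the eigenvalue equation $Lg=\lambda g$ determines $g$ from $g(x_1)$. The eigenvalues of $L$ are therefore simple, and each eigenvector has $g(x_1)\ne0$. The equation at $x_1$ reads $\frac{t_1}2(g(x_1)-g(x_2))=\lambda g(x_1)$. Combining it with (1) gives
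$$(Jg,L_xe_x)=-t_1\lambda\,\big(g(x_1)+g(x_2)\big)=2\lambda(\lambda-t_1)\,g(x_1).$$
For $\lambda>0$, this vanishes only if $\lambda=t_1$. At $\epsilon=0$ the eigenvalue $t_1$ is simple, with unit eigenvector $(e_{x_1}-e_{x_2})/\sqrt2$. By first-order perturbation it moves to $t_1+\epsilon/2+O(\epsilon^2)$. Thus $t_1$ is not an eigenvalue for small $\epsilon>0$, and Lemma A.1 applies with $N=2k-1$.

Together with (3), that lemma gives
$$\sum_{\zeta:\ (pq)(\zeta)=0}\frac{h(\zeta)Q(\zeta)^2}{(pq)'(\zeta)}\ge0 \tag{5}$$
for every real polynomial $Q$ of degree at most $2k-2$. It also shows that $(pq)'<0$ at the zeros of $p$.

*Step 3: removing the small eigenvalues.* We have no control of $h$ near $0$, so we cannot yet pass to the limit. Choose $Q=q_0P$, where $P$ is a fixed polynomial of degree at most $k-1$. The terms of (5) at the zeros of $q_0$ vanish. The terms at the zeros of $p_0$ are nonpositive because $h>0$, so deleting them preserves the inequality. We are left with
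$$\sum_{\zeta:\ (p_1q_1)(\zeta)=0}\frac{F_\epsilon(\zeta)}{(p_1q_1)'(\zeta)}\ge0,\qquad F_\epsilon=hP^2\,\frac{q_0}{p_0}.$$
This sum is the divided difference of $F_\epsilon$ at the $2k+1$ zeros of $p_1q_1$. By (4), $F_\epsilon\to hP^2$ with all derivatives on compact subintervals of $(0,\infty)$. Divided differences of order $2k$ are jointly continuous in the nodes and in the function, in the $C^{2k}$ norm. Hence
$$(hP^2)[t_1,t_1,\dots,t_k,t_k,3t_1]\ge0. \tag{6}$$

*Step 4: the Kraus matrices.* Take $P=\sum_i a_i\prod_{j\ne i}(t-t_j)$ with arbitrary real $a_i$. In a divided difference, a factor $t-t_j$ of the function cancels one occurrence of the node $t_j$. So (6) becomes
$$\sum_{i,j=1}^k a_ia_j\,h[t_i,t_j,3t_1]\ge0.$$
Set $a_1=0$ and $\beta=3t_1$. The matrix $(h[t_i,t_j,\beta])_{i,j=2}^k$ is then positive semidefinite whenever $\beta/3,t_2,\dots,t_k$ are distinct and positive. Continuity removes the distinctness requirement. Since $k$ is arbitrary, (M2) shows that $h$ is operator convex. ∎

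For unbounded symbols the answer is explicit, and no assumption on $\varphi(0)$ is needed.

**Corollary 4.3.** *An unbounded symbol satisfies the energy estimate if and only if*
$$\varphi(t)=at+bt^2+\int_{(0,\infty)}\frac{t^2}{t+\lambda}\,d\nu(\lambda), \tag{7}$$
*with $a,b,\nu$ as in* (M3)*. In particular, $t^r$ with $r>0$ satisfies it exactly when $1\le r\le2$. A nonconstant polynomial symbol satisfies it exactly when it has the form $at+bt^2$.*

*Proof.* If (7) holds, then $h=t/\varphi$ is operator convex by (M3), and Theorem 4.2 applies.

Conversely, suppose that the estimate holds. Example 3.3 forces $\varphi(0)=0$, so $h$ is operator convex. By ordinary convexity, $h(t)/t=1/\varphi(t)$ has a limit in $[0,\infty]$ as $t\to\infty$. This limit is $0$ because $\varphi$ is unbounded. If $A$ and $B-A$ are positive definite and $0<\theta<1$, then
$$h(\theta B)\le\theta h(A)+(1-\theta)\,h\!\left(\frac{\theta}{1-\theta}(B-A)\right).$$
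The last term tends to $0$ as $\theta\to1$, so $h(B)\le h(A)$. By continuity this holds for all positive definite $A\le B$. Thus $\varphi(t)/t=1/h(t)$ is operator monotone, and (M3) gives (7).

The statement about powers follows from (M3). The statement about polynomials follows because (7) implies $\varphi(0)=0$ and $\varphi(t)=O(t^2)$ at infinity. ∎

**Remark 4.4.** Bounded symbols can satisfy the estimate without having the form (7). An example is $t/(1+t)$, for which $h(t)=1+t$.

### 4.2 Energy Estimates with a Constant

One might hope that a constant factor would rescue the remaining energies. For a nondecreasing symbol, define
$$A_\varphi=\sup_{0<t\le T}\frac{\varphi(T)/T^2}{\varphi(t)/t^2}\in[1,\infty].$$
This measures how much faster than $t^2$ the symbol can grow.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that every nondecreasing symbol satisfies*
$$cA_\varphi\le K_\varphi\le6A_\varphi.$$
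*The upper bound holds with $Jf$ in place of $s_\varphi$. The lower bound requires only four sites on the real line.*

*Proof.* For the upper bound, assume $A_\varphi<\infty$. We use the concave majorant argument from the theory of interpolation spaces (see Peetre [9]). Note that $\|L_xJf\|=\|Lf\|$ and $\|Jf\|^2\le2\|f\|^2$.

First consider the symbol $m_\lambda(t)=\min(t^2,\lambda^2)$. Split $f=f'+f''$ into its spectral parts for $L$ in $[0,\lambda]$ and in $(\lambda,\infty)$. Then
$$\mathcal E_{m_\lambda}(Jf)^{1/2}\le\|L_xJf'\|+\lambda\|Jf''\|\le\|Lf'\|+\sqrt2\,\lambda\|f''\|\le\sqrt3\,\mathcal E_{m_\lambda}(f)^{1/2}.$$
Next let $\Theta(u)=\inf_{t>0}\varphi(t)(1+A_\varphi u/t^2)$. This function is concave and nondecreasing, and
$$\varphi(T)\le\Theta(T^2)\le(1+A_\varphi)\varphi(T)\qquad(T\ge0).$$
Interpolate $\Theta$ piecewise linearly at the squared eigenvalues of $L$ and $L_x$. This shows that, on both spectra, $\Theta(t^2)$ agrees with a single nonnegative combination of $1$ and finitely many $m_\lambda$. Hence
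$$\mathcal E_\varphi(Jf)\le3(1+A_\varphi)\mathcal E_\varphi(f)\le6A_\varphi\mathcal E_\varphi(f).$$

For the lower bound, take the sites $0,1,3,3+1/\delta$ and $x=2$. Let $\lambda_\delta$ be the least positive eigenvalue of $L$, with unit eigenvector $f$. Let $u$ be a unit eigenvector for the least positive eigenvalue of $L_x$. As $\delta\to0$ the last site decouples. With suitable signs,
$$\lambda_\delta\to0,\qquad f\to\frac{(1,1,1,-3)}{\sqrt{12}},\qquad u\to\frac{(1,1,1,1,-4)}{\sqrt{20}}.$$
The three largest eigenvalues of $L_x$ are at least their values at $\delta=0$, and so are at least $2-\sqrt2>1/2$.

Put $\eta=(1,-\gamma,-\gamma,-\gamma,0)$, with $\gamma$ chosen so that $\langle\eta,u\rangle=0$. Then $\gamma\to1/3$. The vector $z=L_x\eta$ stays bounded, vanishes at $x$, and is orthogonal to $u$ and to the constants. By (1), every extension $s$ of $f$ satisfies
$$\langle s,z\rangle=\langle Jf,z\rangle=\langle L_xJf,\eta\rangle=\lambda_\delta\left(\frac1{3\sqrt{12}}+o(1)\right).$$
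Consequently there are absolute constants $c_1,\delta_0>0$ such that, for $\delta\le\delta_0$, the projection of $s$ onto the top three eigenspaces has squared norm at least $c_1\lambda_\delta^2$.

Fix $M\ge1$ with $1/(2M)\le\lambda_{\delta_0}$, and let $0<t\le T$. By continuity there is $\delta\le\delta_0$ with $\lambda_\delta=t/(2MT)$. Divide all distances by $2MT$. Now $\mathcal E_\varphi(f)=\varphi(t)$, and the top three eigenvalues of $L_x$ exceed $T$. Therefore
$$\frac{\mathcal E_\varphi(s_\varphi)}{\mathcal E_\varphi(f)}\ge\frac{c_1}{4M^2}\,\frac{t^2\varphi(T)}{T^2\varphi(t)}.$$
Taking the supremum over $t\le T$ proves the lower bound. ∎

In particular, $K_\varphi=\infty$ for $t^r$ and $(\epsilon+t)^r$ whenever $r>2$, and for $e^{\epsilon t}$.

### 4.3 Equally Spaced Data Sites

The sites used above are far from uniform. The next result shows that equal spacing only moves the threshold from $2$ to $5/2$. Let $\mathcal G_n$ be the path on the $2n$ sites $\pm\frac12,\pm\frac32,\dots,\pm(n-\frac12)$, and let $x=0$.

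**Theorem 4.6.** *For $r>0$ and $n\ge2$, with implied constants depending only on $r$,*
$$K_r(\mathcal G_n,0)\asymp\begin{cases}1,&r<5/2,\\ \log n,&r=5/2,\\ n^{2r-5},&r>5/2.\end{cases}$$

*Proof.* The nonzero eigenvalues of $L$ and their unit eigenvectors are
$$\lambda_k=4\sin^2\frac{\pi k}{4n}\asymp\frac{k^2}{n^2},\qquad u_k(y)=\frac1{\sqrt n}\cos\frac{\pi k(y+n)}{2n},\qquad 1\le k<2n.$$
The sum $S_r=\frac1n\sum_k\lambda_k^{2-r}$ has the order stated in the theorem. We compare $K_r(\mathcal G_n,0)$ with $S_r$.

For the upper bound, we prove $\mathcal E_r(Jf)\le C_rS_r\mathcal E_r(f)$ by induction on $\lceil r/2\rceil$. Theorem 4.5 covers $r\le2$. Suppose $r>2$ and put $g=Lf$, so that $\mathcal E_{r-2}(g)=\mathcal E_r(f)$. By (1), $L_xJf=Jg-(Jg)(x)e_x$. Since $\|L_x\|\le8$,
$$\mathcal E_r(Jf)=\mathcal E_{r-2}(L_xJf)\le2\mathcal E_{r-2}(Jg)+2\cdot8^{r-2}\|g\|_\infty^2.$$
The first term is controlled by the induction hypothesis, because $S_{r-2}\le16S_r$. For the second, $g$ is orthogonal to the constants. Expanding it in the $u_k$ and applying Cauchy–Schwarz gives $\|g\|_\infty^2\le S_r\mathcal E_{r-2}(g)$. This completes the induction.

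For the lower bound, fix an integer $m\ge\max(2,r/2)$. We first construct a test vector on the infinite path with vertices $(\mathbb Z+\frac12)\cup\{0\}$. Let $F$ be the linear extension to $x$ of the data $y^2$. By (1), $L_xF=-2+2e_x$, so for every real $\tau$,
$$L_x^m(F+\tau e_x)=L_x^{m-1}(2e_x+\tau L_xe_x).$$
The function $2e_x+\tau L_xe_x$ is finitely supported, and it is nonzero because its sum is $2$. Moreover, $L_x$ is injective on finitely supported functions, as one sees by evaluating just to the right of the support. Thus the finitely supported function $L_x^mF$ is not a multiple of $L_x^me_x$.

Let $\eta\ne0$ be the component of $L_x^mF$ orthogonal to $L_x^me_x$, and put $z=L_x^m\eta$. Then $z$ is finitely supported, and
$$z(x)=0,\qquad\sum_yz(y)=0,\qquad\sum_yz(y)y^2=\langle\eta,L_x^mF\rangle=\|\eta\|^2>0. \tag{8}$$
For large $n$, the identity $z=L_x^m\eta$ also holds on the subdivision of $\mathcal G_n$. Since $z(x)=0$, we may regard $z$ as a function on the sites. Every extension $s$ of any data $f$ then satisfies
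$$\langle f,z\rangle^2=\langle L_x^ms,\eta\rangle^2\le8^{2m-r}\|\eta\|^2\,\mathcal E_r(s). \tag{9}$$

Choose $f=\sum_k\lambda_k^{-r}\langle z,u_k\rangle u_k$. Then $\langle f,z\rangle$ and $\mathcal E_r(f)$ both equal
$$Z=\sum_k\lambda_k^{-r}\langle z,u_k\rangle^2,$$
so (9) gives $K_r(\mathcal G_n,0)\gtrsim Z$. Now $u_{2l}(y)=\pm n^{-1/2}\cos(\pi ly/n)$. By (8) and Taylor expansion, there is $\kappa\in(0,1)$, independent of $n$, such that $\langle z,u_{2l}\rangle^2\gtrsim n^{-1}(l/n)^4$ for $1\le l\le\kappa n$. Hence, for large $n$,
$$Z\gtrsim\frac1n\sum_{1\le l\le\kappa n}(l/n)^{4-2r}\gtrsim S_r.$$
The finitely many remaining values of $n$ affect only the constant. ∎

### 4.4 Lipschitz Constants on Paths

The symbols singled out by Corollary 4.3 also satisfy a Lipschitz estimate. For nonpolynomial symbols the spline can depend on all the data, so we take the whole graph to be a path.

**Theorem 4.7.** *Let $\varphi$ be a symbol of the form* (7)*. For every subdivision of a path and all data $f$,*
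$$C(s_\varphi)\le\tfrac53\,C(f).$$

*Proof.* Assume $C(f)\le1$, and orient the path from left to right. Write $w_\pm=w(x,x_\pm)$ and $d=w_-+w_+$, and let $\sigma$ be the slope of $f$ on $(x_-,x_+)$. The two new slopes are $\sigma+w_-\tau$ and $\sigma-w_+\tau$. The values of $\tau$ for which both have modulus at most $5/3$ form a closed interval.

The numerator and denominator in (2) are linear in $\varphi$, and the denominator is positive. Hence $\tau$ is a weighted average of its values for the symbols $t$, $t^2$ and $\varphi_\lambda(t)=t^2/(t+\lambda)$. The symbol $t$ gives $\tau=0$, and $t^2$ is the limit of $\lambda\varphi_\lambda$ as $\lambda\to\infty$. It therefore suffices to treat $\varphi_\lambda$.

Put $\omega=\lambda(L_x+\lambda I)^{-1}e_x$, so that $\varphi_\lambda(L_x)e_x=L_x(e_x-\omega)$. The entries of $\omega$ sum to $1$, and they are nonnegative by the maximum principle. Let $(u,v)$ be an edge to the left of $x$, with $u$ its left endpoint. Summing $(L_x+\lambda I)\omega=\lambda e_x$ over the vertices up to $u$ gives
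$$w(u,v)\,(\omega(v)-\omega(u))=\lambda\sum_{y\le u}\omega(y).$$
The mirror identity holds on the right. Thus $\omega$ increases up to $x$ and decreases after it. Write $\omega_\pm=\omega(x_\pm)$, and let $m_-$ and $m_+$ be the sums of $\omega$ strictly to the left and right of $x$. Then
$$m_\pm\ge\omega_\pm,\qquad w_\pm(\omega(x)-\omega_\pm)=\lambda m_\pm. \tag{10}$$

The denominator in (2) is
$$\Delta=\langle L_xe_x,e_x-\omega\rangle=d(m_-+m_+)+w_-\omega_-+w_+\omega_+.$$
By (1), $\tau\Delta=\langle Lf,\omega|_X\rangle$. This is the sum, over the edges of $\mathcal G$, of the slope of $f$ times the increment of $\omega$. Since $\omega$ is monotone on each side of $x$,
$$\tau\Delta=\sigma(\omega_+-\omega_-)+R,\qquad|R|\le\omega_-+\omega_+.$$
Using $|\sigma|\le1$ and $\Delta\ge w_-\omega_-$, we obtain
$$|\sigma+w_-\tau|\le1+\frac{w_-(\omega_+-\omega_-)}\Delta+\frac{w_-(\omega_-+\omega_+)}\Delta=1+\frac{2w_-\omega_+}\Delta.$$

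It remains to show that $\Delta\ge3w_-\omega_+$. If $\omega_-\ge\omega_+$, then (10) gives $\Delta\ge3d\omega_+$. If $\omega_-<\omega_+$, then (10) gives $m_-/w_->m_+/w_+$, and so
$$\Delta\ge\frac{d^2m_+}{w_+}\ge4w_-\omega_+.$$
This bounds the left slope by $5/3$. The right slope follows by symmetry. ∎

The three examples below use four sites on the real line, with $x$ in the middle edge. Let $\rho_1,\dots,\rho_4$ be the successive edge lengths of $\mathcal G_x$, and let $\sigma_1,\sigma_2,\sigma_3$ be the slopes of $f$ on $\mathcal G$. For $\varphi(t)=t^r$, formula (2) reads
$$\tau=-\frac{\langle g,L_x^{r-1}e_x\rangle}{\langle e_x,L_x^re_x\rangle},\qquad g=L_xJf=(-\sigma_1,\ \sigma_1-\sigma_2,\ 0,\ \sigma_2-\sigma_3,\ \sigma_3), \tag{11}$$
where powers of $L_x$ are taken to vanish on constants. In each example $C(f)=1$.

**Example 4.8.** The constant $5/3$ cannot be lowered, even for powers. Take $1<r<2$, slopes $(1,1,-1)$, and $\rho_1=\rho_4\to\infty$. The outer sites decouple. If $L'$ is the Laplacian of the path $x_-,x,x_+$, then
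$$\tau\to-\frac{2\,\langle e_{x_+},(L')^{r-1}e_x\rangle}{\langle e_x,(L')^re_x\rangle}.$$
As $r\downarrow1$, the matrix $(L')^{r-1}$ tends to the orthogonal projection onto vectors of sum zero, whose off-diagonal entries are $-1/3$. The displayed limit therefore tends to $2/(3d)$, and the slope on $(x_-,x)$ tends to $1+2w_-/(3d)$. This approaches $5/3$ as $\rho_2/\rho_3\to0$.

**Example 4.9.** For $0<r<1$ there is no bound. Take slopes $(1,0,-1)$, $\rho_2=\rho_3=1$, and $\rho_1=\rho_4\to\infty$. Eigenvectors that are odd about $x$ do not contribute to (11). Of the two nonconstant even eigenvectors, one has eigenvalue tending to $3$. The other has eigenvalue $\mu\to0$ and tends to $(-3,2,2,2,-3)/\sqrt{30}$. The numerator in (11) is thus asymptotic to $\frac23\mu^{r-1}$, while the denominator stays bounded. Hence $C(s_r)\to\infty$.

**Example 4.10.** For $r>2$ there is again no bound. Take slopes $(1,0,0)$ and edge lengths $(\epsilon,1,\delta,1)$. The vector $v=L_xe_x=(0,-1,1+1/\delta,-1/\delta,0)$ does not depend on $\epsilon$, and
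$$\tau=-\frac{\langle g,L_x^{r-2}v\rangle}{\langle v,L_x^{r-2}v\rangle},\qquad g=(-1,1,0,0,0).$$
Fix $\delta$ and let $\epsilon\to0$. One eigenvalue of $L_x$ tends to infinity, with eigenvector tending to $(1,-1,0,0,0)/\sqrt2$, and the others stay bounded. Hence $\tau\to2$. The modulus of the slope on $(x,x_+)$ tends to $2/\delta$, which can be made arbitrarily large.

Together with Theorem 4.7, these examples settle the question for powers.

**Corollary 4.11.** *For $r>0$, a bound $C(s_r)\le M\,C(f)$ holds with some finite $M$, for all subdivisions of paths and all data, if and only if $1\le r\le2$. The least $M$ that works for all these exponents is $5/3$.*

## 5 Discussion

The standard Laplacian spline of [5] lies at the upper end of the admissible powers for both the energy estimate and the Lipschitz estimate. The obstruction to the energy estimate does not depend on how the new value is chosen. Since the spline minimizes the energy, our lower bounds for the energy apply to every extension of the data to $\mathcal G_x$, including those given by nonlinear rules.

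All of our results concern the standard Laplacian with inverse-distance weights. We have not classified the admissible symbols for the random walk or normalized Laplacians. Nor have we determined the best Lipschitz constant for an individual exponent $1<r<2$.

## References

1. F. Aliniaeifard, V. Wang and S. van Willigenburg. Deletion-contraction for a unified Laplacian and applications. arXiv:2110.13949.
2. R. Bhatia. *Matrix Analysis*. Springer, 1997.
3. C. Davis. A Schwarz inequality for convex operator functions. *Proc. Amer. Math. Soc.* 8:42–44, 1957.
4. W. Erb. Graph signal interpolation with positive definite graph basis functions. arXiv:1912.02069.
5. E. Fuselier, J. P. Ward and J. Zhao. Interpolation in path-connected metric spaces using splines on embedded graphs. arXiv:2610.15172, 2026.
6. O. Heinävaara. Characterizing matrix monotonicity of fixed order on general sets. arXiv:1906.06155.
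7. F. Kraus. Über konvexe Matrixfunktionen. *Math. Z.* 41:18–42, 1936.
8. R. Lyons. Comparing graphs of different sizes. arXiv:1602.06995.
9. J. Peetre. On interpolation functions II. *Acta Sci. Math. (Szeged)* 29:91–92, 1968.
10. I. Pesenson. Variational splines and Paley–Wiener spaces on combinatorial graphs. *Constr. Approx.* 29:1–21, 2009.
11. A. J. Smola and R. Kondor. Kernels and regularization on graphs. In *Learning Theory and Kernel Machines*, pages 144–158. Springer, 2003.
12. J. P. Ward, F. J. Narcowich and J. D. Ward. Interpolating splines on graphs for data science applications. *Appl. Comput. Harmon. Anal.* 49:540–557, 2020.

## A Formulas for Bordered Matrices

The following lemma supplies inequality (5). It is the analogue, for an added row and column, of Heinävaara's formula for rank-one perturbations [6, Lemma 3.3].

**Lemma A.1.** *Let $B=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ have distinct real diagonal entries, let $v\in\mathbb R^N$ have no zero entry, and for real $b$ let*
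$$B'=\begin{bmatrix}B&v\\v^\top&b\end{bmatrix}.$$
*Let $p$ and $q$ be the monic characteristic polynomials of $B$ and $B'$. Then $pq$ has simple zeros, and $(pq)'(\lambda_i)<0$ for each $i$. For every real polynomial $Q$ of degree less than $N$, there is $\xi\in\mathbb R^N$ such that, for every function $h$ on the two spectra,*
$$\langle(\xi,0),h(B')(\xi,0)\rangle-\langle\xi,h(B)\xi\rangle=\sum_{\zeta:\ (pq)(\zeta)=0}\frac{h(\zeta)Q(\zeta)^2}{(pq)'(\zeta)}.$$

*Proof.* Taking a Schur complement gives
$$\frac{q(t)}{p(t)}=t-b-\sum_{i=1}^N\frac{v_i^2}{t-\lambda_i}.$$
Hence $q(\lambda_i)=-v_i^2p'(\lambda_i)\ne0$ and $(pq)'(\lambda_i)=-v_i^2p'(\lambda_i)^2<0$.

If $q(\mu)=0$, then $y_\mu=((\mu I-B)^{-1}v,\,1)$ is an eigenvector of $B'$ with eigenvalue $\mu$, and
$$\|y_\mu\|^2=1+\sum_i\frac{v_i^2}{(\mu-\lambda_i)^2}=\frac{q'(\mu)}{p(\mu)}.$$
In particular, the zeros of $q$ are simple.

Set $\xi_i=Q(\lambda_i)/(v_ip'(\lambda_i))$. The partial fraction expansion of $Q/p$ gives $\langle(\xi,0),y_\mu\rangle=Q(\mu)/p(\mu)$. Therefore
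$$\frac{\langle(\xi,0),y_\mu\rangle^2}{\|y_\mu\|^2}=\frac{Q(\mu)^2}{(pq)'(\mu)},\qquad-\xi_i^2=\frac{Q(\lambda_i)^2}{(pq)'(\lambda_i)}.$$
Multiplying by $h(\mu)$ and $h(\lambda_i)$, respectively, and summing gives the identity. ∎
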